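\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Condition Number and Distance to Ill-Posedness for Undercomplete
Decomposition of Symmetric Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T=\sum_{i=1}^r u_i^{\otimes 3}$, where the $u_i\in\C^n$ are linearly
independent. Koiran and Saha attached to $T$ a condition number $\kappa(T)$,
and showed that the $u_i$ can be approximated in linear time when $\kappa(T)$
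is moderate. We ask whether a large condition number means that $T$ is close to
an ill-posed instance, as it does for matrix inversion and for eigenvalues.
For tensors of norm $1$ the answer has three parts.
\begin{itemize}
\item Up to a factor polynomial in $r$, $\kappa(T)^{-3/2}$ is the distance from
$T$ to the \emph{singular} cubic forms in $r$ variables.
\item The \emph{ill-posed} instances are the singular cubics that are limits of
valid inputs, and they can be much farther away. We construct a ball of radius
$1/\mathrm{poly}(r)$, centred at a valid input, which contains no ill-posed
instance and in which every valid input has $\kappa\ge 2^{2^{\Omega(r)}}$.
Hence the tensor analogues of Wilkinson's theorem and of Davies' conjecture are
both false.
\item The loss is never worse than doubly exponential in a polynomial of $r$.
\end{itemize}
The main step is a structure theorem for all decompositions of all tensors in
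this ball. It bounds their components from above as well as from below.
\end{abstract}

\section{Introduction}

\subsection{Symmetric tensor decomposition and its condition number}

A symmetric tensor $T\in(\C^n)^{\otimes3}$ is \emph{$r$-diagonalisable} if
\begin{equation}\label{eq:dec}
T=\sum_{i=1}^r u_i^{\otimes3},\qquad u_1,\dots,u_r\in\C^n
\text{ linearly independent.}
\end{equation}
We write $\D_{n,r}$ for the set of these tensors. The $u_i$ are the
\emph{components} of $T$; only their order and a cube root of unity in each of
them are not determined by $T$. If $U$ is the matrix with rows $u_i$, the
condition number of Koiran and Saha~\cite{KS22,KS24} is
\[
\kappa(T)=\|U\|_F^2+\|U^\dagger\|_F^2 .
\]
Their algorithm is given an upper bound on $\kappa(T)$. Both its running time
and the noise that it tolerates depend on this bound.

In~\cite{KS24} they also give a smoothed analysis, for real tensors: after
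Gaussian noise is added to $U$, the condition number is polynomially bounded
with high probability. The noise is added to the \emph{output} of the problem,
and the bound involves the norm of the unperturbed matrix $U$. This leaves open
what $\kappa(T)$ says about the position of the \emph{input} $T$ in the space
of tensors.

\subsection{Ill-posed tensors}

For matrices, the picture is classical. The norm $\|M^{-1}\|$ is the inverse of
the distance from $M$ to the singular matrices. Wilkinson~\cite{Wil72} showed
that a matrix of norm $1$ having an eigenvalue with condition number $k>1$ is
within $(k^2-1)^{-1/2}$ of a matrix with a multiple eigenvalue. Such
\emph{condition number theorems} hold for many problems, and are a standard
route to smoothed analysis~\cite{Dem87,BC13}. Moreover, bad conditioning can
always be perturbed away. Confirming a conjecture of Davies~\cite{Dav07},
Banks, Kulkarni, Mukherjee and Srivastava~\cite{BKMS21} proved that every
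$n\times n$ matrix of norm $1$ is within $\rho\in(0,1)$ of one whose
eigenvector matrix has condition number $O(n^{3/2}/\rho)$. The diagonalisation
routine~\cite{BGKS} called in~\cite{KS24} is built on this phenomenon.

For tensors there are two natural sets of degenerate instances. We identify
a symmetric tensor with a symmetric trilinear form $T(x,y,z)$, and with the
cubic form $T(x)=T(x,x,x)$.

\begin{definition}
The set of \emph{ill-posed} tensors is
$\Sigma_{n,r}=\overline{\D_{n,r}}\setminus\D_{n,r}$.
A cubic form $S$ on $\C^r$ is \emph{singular} if $S(x,x,\cdot)=0$ for some
$x\neq0$. We write $\Delta_{n,r}$ for the set of forms $S(Ax)$ with $S$
singular and $A\in\C^{r\times n}$.
\end{definition}

Thus $\Sigma_{n,r}$ consists of the limits of valid inputs at which the
decomposition~\eqref{eq:dec} ceases to exist. As $T$ approaches such a limit,
$\kappa(T)\to\infty$. We consider the converse. \emph{If $\kappa(T)$ is large,
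must $T$ be close to an ill-posed tensor? And must it be close to a
well-conditioned one?}

\subsection{Results and Techniques}

Norms of tensors, and distances between them, are Frobenius norms. Our first
result gives a meaning to $\kappa(T)$ that does not refer to the decomposition.

\begin{theorem}\label{thm:cnt}
For every $T\in\D_{n,r}$ with $\|T\|=1$,
\[
r^{-1/2}\ \le\ \kappa(T)^{3/2}\,\dist(T,\Delta_{n,r})\ \le\ (2r)^{3/2}.
\]
Moreover, $\Sigma_{n,r}=\overline{\D_{n,r}}\cap\Delta_{n,r}$.
\end{theorem}

One might now expect a similar statement for $\dist(T,\Sigma_{n,r})$. However,
$\D_{n,r}$ has dimension only $nr$, and the nearest singular cubic need not be
in its closure. Our main result is that $\D_{n,r}$ can run along
$\Delta_{n,r}$, at a doubly exponentially small distance, without meeting it.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $r$ be a
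sufficiently large multiple of $2400$, let $n\ge r$ and let $0<\rho\le r^{-c}$.
There is a tensor $T\in\D_{n,r}$ with $\|T\|=1$ such that:
\begin{enumerate}
\item[(a)] no tensor of $\Sigma_{n,r}$ is within distance $\rho$ of $T$;
\item[(b)] if $T'\in\D_{n,r}$ and $\|T'-T\|\le\rho$, every component of $T'$
has norm at least $(1/\rho)^{2^{r/20000}}$. In particular,
$\kappa(T')\ge(1/\rho)^{2^{r/20000}}$.
\end{enumerate}
\end{theorem}

The doubly exponential form of this bound cannot be improved.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c'$ with the following property. Let
$n\ge r\ge2$, $0<\rho\le1/2$ and $\Lambda=(1/\rho)^{2^{r^{c'}}}$. For every
$T\in\D_{n,r}$ with $\|T\|=1$:
\begin{enumerate}
\item[(a)] if $\dist(T,\Sigma_{n,r})\ge\rho$, then $\kappa(T)\le\Lambda$;
\item[(b)] some $T'\in\D_{n,r}$ satisfies $\|T'-T\|\le\rho$ and
$\kappa(T')\le\Lambda$.
\end{enumerate}
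\end{theorem}

Theorem~\ref{thm:main} rules out, over $\C$, a polynomial smoothed analysis in
which the size of the perturbation is measured on the input. However one
perturbs $T$ inside $\D_{n,r}$, a displacement of at most $r^{-c}$ leaves even
$\log\kappa$ exponential in $r$, and with it the running time bound
of~\cite{KS24}. We have not tried to optimise the constants. We do not close
the gap between the exponents $2^{\Omega(r)}$ and $2^{r^{O(1)}}$. Our
components are complex, and we do not treat decompositions over the reals.

The closest earlier work is that of Breiding and Vannieuwenhoven. They study
the norm of the derivative of $T\mapsto(u_1^{\otimes3},\dots,u_r^{\otimes3})$.
They show that it is an inverse distance in an auxiliary product of
Grassmannians, and that it blows up at tensors whose rank exceeds their border
rank~\cite{BV18}. For ordinary tensors they also compare it with a distance
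between decompositions~\cite{BV20}, and with Beltr\'an they study its
average~\cite{BBV}. These distances are not measured between input tensors.
Theorem~\ref{thm:main} shows that their condition number is not polynomially
controlled by $\dist(T,\Sigma_{n,r})$ either. Indeed, differentiating in the
direction of $T$ shows that it is at least $\max_i\|u_i\|^3/\|T\|$.
Explicit neighbourhoods free of ill-posed tensors, in the spirit of the first
inequality of Theorem~\ref{thm:cnt}, were obtained for ordinary tensors by
Evert and De Lathauwer~\cite{EDL22}.

Another line of work concerns the divergence of components~\cite{dSL08}, and
the rate of approximation, \emph{at} a tensor whose rank exceeds its border
rank. Upper bounds on the order of approximation are given
in~\cite{LL89,GKO26}, and an example with a slow rate in~\cite{Prec26}. Lower
bounds of that kind cannot give Theorem~\ref{thm:main}, since the large
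components are then caused by a nearby ill-posed tensor. Here we must also
prove that no sequence of decompositions in the ball diverges.

\subsubsection{Outline of the Construction}

\begin{enumerate}
\item[(i)] The equations $\xi_0^3=t^3$ and $\xi_j^2\xi_{j+1}=1$ force
$|\xi_j|=t^{(-2)^j}$. Small relative errors in the right-hand sides do not
destroy this growth. These equations express that a diagonal scaling carries a
certain cubic form $f$ close to another cubic form $h$.
\item[(ii)] We find a splitting $\C^r=P\oplus E\oplus Z$ such that the standard
diagonal tensor restricts to $f$ on $E$ and vanishes on
$P\times P\times(P\oplus E)$. We call $P$ the \emph{frame}. Scaling $P$ by
$1/s$, $Z$ by $s^2$ and $E$ as in (i) gives a tensor of moderate norm with
components of norm about $1/s$.
\item[(iii)] We show that the frame forces every decomposition of every nearby
tensor to arise in approximately this way.
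\item[(iv)] One more monomial in $f$ and $h$ ties $s$ to the end of the chain
in (i). So $s$ is tiny, but it cannot tend to $0$.
\end{enumerate}

Several ingredients have precedents. Doubly exponential lower bounds for
scalings of $3$-dimensional arrays are due to Franks and Reibold~\cite{FR21}.
Carrying an extra summand through a degeneration goes back to
Sch\"onhage~\cite{Sch81}. The part of our tensor on $P\oplus Z$ is a sum of
products of a variable and a quadric in other variables, like the wild cubic of
Buczy\'nska and Buczy\'nski~\cite{BB15}. Step (iii) begins by locating the
rank-one matrices close to the span of the slices, as is also done
in~\cite{Prec26}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} reduces all three theorems to the case $n=r$, and
Section~\ref{sec:cnt} proves Theorem~\ref{thm:cnt}. The frame is built in
Section~\ref{sec:frame}. Section~\ref{sec:structure} contains the structure
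theorem of step (iii), from which Theorem~\ref{thm:main} is derived in
Section~\ref{sec:ball}. Theorem~\ref{thm:upper} is proved in
Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation for errors}

We write $a\lesssim b$ if $a\le r^{k}b$ for an absolute constant $k$. A positive
number is \emph{small} if it is at most $r^{-k}$ for a sufficiently large
absolute constant $k$. When an error parameter $\eta$ has been fixed,
$a\approx b$ means $\|a-b\|\lesssim\eta$. In such relations, the arguments of
linear and multilinear forms range over vectors of norm $\lesssim1$. These
estimates will only be composed a bounded number of times. The one long chain of
estimates, in Section~\ref{sec:ball}, is carried out explicitly.

\subsection{Reduction to the complete case}

Regard $(\C^r)^{\otimes3}$ as a subspace of $(\C^n)^{\otimes3}$. Let $\pi$ be
the orthogonal projection onto it, which sets the last $n-r$ variables to zero.

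\begin{lemma}\label{lem:reduce}
We have $\pi(\Delta_{n,r})\subseteq\Delta_{r,r}\subseteq\Delta_{n,r}$ and
$\pi(\Sigma_{n,r})\subseteq\Sigma_{r,r}\subseteq\Sigma_{n,r}$.
\end{lemma}

\begin{proof}
Let $S(x)=S_0(Ax)$ with $A\in\C^{r\times n}$. Then $(\pi S)(x)=S_0(A'x)$, where
$A'$ consists of the first $r$ columns of $A$. If $S_0$ is singular then so is
$\pi S$, whether or not $A'$ is invertible. The inclusion
$\Delta_{r,r}\subseteq\Delta_{n,r}$ is clear.

Every $S\in\overline{\D_{n,r}}$ can be written as $S_0(Ax)$, since the map
$x\mapsto S(x,\cdot,\cdot)$ has rank at most $r$. Also
$\pi S\in\overline{\D_{r,r}}$, since every sum of $r$ cubes on $\C^r$ is in
this closure. If $\pi S\in\D_{r,r}$, then $A'$ is invertible and
$S(x)=(\pi S)(A'^{-1}Ax)$ is in $\D_{n,r}$. This proves
$\pi(\Sigma_{n,r})\subseteq\Sigma_{r,r}$. Finally, the components of
$S\in\D_{n,r}$ lie in the span of the vectors $S(x,y,\cdot)$. Hence
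$\D_{n,r}\cap(\C^r)^{\otimes3}=\D_{r,r}$, which gives the last inclusion.
\end{proof}

A unitary change of coordinates preserves $\kappa$ and all the sets and
distances above, and it can move any given tensor of $\overline{\D_{n,r}}$ into
$(\C^r)^{\otimes3}$. The map $\pi$ increases neither distances nor the norms of
the vectors in a decomposition. By Lemma~\ref{lem:reduce}, it is therefore
enough to prove our three theorems for $n=r$. We assume this from now on, and
drop the subscripts of $\D$, $\Delta$ and $\Sigma$.

\section{Distance to the Singular Cubics}\label{sec:cnt}

\begin{proof}[Proof of Theorem~\ref{thm:cnt}]
Writing $z^2$ for the coordinatewise square of a vector, we have
$T(x,x,\cdot)=U^T(Ux)^2$.

\textbf{Lower bound.} Let $S(x,x,\cdot)=0$ with $\|x\|=1$. Since
$\|z^2\|\ge r^{-1/2}\|z\|^2$,
\[
\|T-S\|\ge\|T(x,x,\cdot)\|\ge r^{-1/2}\|U^{-1}\|^{-3}
\ge r^{-1/2}\kappa(T)^{-3/2}.
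\]

\textbf{Upper bound.} Let $w_1,\dots,w_r$ be the columns of $U^{-1}$. From
$T(w_i,\cdot,\cdot)=u_iu_i^T$ and $\|T\|=1$ we get $\|u_i\|^2\le\|w_i\|$.
As $u_i^Tw_i=1$, this implies $\|w_i\|\ge1$ and $\|u_i\|\le\|w_i\|$. So the
longest column $w$ satisfies $\|w\|^2\ge\kappa(T)/(2r)$.

Let $v=U^{-T}\overline w$. One coordinate of $v$ equals $\|w\|^2$. Choose a
square root $z_k$ of each $v_k$, and put $\theta=\sum_kz_k^3$. The average of
$|\theta|^2$ over all choices of signs is $\sum_k|v_k|^3$, so we may assume
that $|\theta|^2\ge\|w\|^6$. The nonzero vector $x=U^{-1}z$ satisfies
\[
T(x,x,\cdot)=U^Tv=\overline w,\qquad \overline w^{\,T}x=v^Tz=\theta .
\]
Hence $S=T-\theta^{-2}\,\overline w^{\otimes3}$ satisfies $S(x,x,\cdot)=0$, and
\[
\|T-S\|\le\|w\|^{-3}\le(2r/\kappa(T))^{3/2}.
\]

\textbf{The ill-posed set.} By the lower bound, $\D\cap\Delta=\emptyset$.
Conversely, let $S\in\overline\D\setminus\Delta$. We may assume that $\|S\|=1$
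and that $S$ is a limit of tensors $T_k\in\D$ of norm $1$. Since $\Delta$ is
closed, the upper bound shows that $\kappa(T_k)$ is bounded. A subsequence of
the corresponding matrices $U_k$ then converges to an invertible matrix, so
$S\in\D$.
\end{proof}

\section{Construction of the Frame}\label{sec:frame}

Write $r=2400q$, and let $m$ be the largest odd integer with $8m+12\le q$. We
assume that $m\ge3$. Consider variables $X_1,X_2$ and $Y_j^+,Y_j^-$ for
$0\le j\le m$. Put $Y_j=Y_j^++Y_j^-$ and
\begin{equation}\label{eq:f}
f=Y_0^3+\sum_{j=0}^{m-1}Y_j^2Y_{j+1}+Y_m^2Y_0^-,\qquad
g=f+\sum_{j=0}^m(X_1+jX_2)Y_j^+Y_j^- .
\end{equation}

\subsection{The ambient algebra}

The form $g$ is a sum of $2m+3$ products $abc$ of real linear forms. Apply to
each of them the identity
\[
24abc=(a+b+c)^3+(a-b-c)^3+(-a+b-c)^3+(-a-b+c)^3 .
\]
After rescaling and padding with zero forms, we obtain real linear forms
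$\iota_1,\dots,\iota_q$ with $\sum_k\iota_k^3=g$ and $\sum_k\iota_k=0$.
Furthermore, $\sum_k|\iota_k|^2$ is a constant times the sum of
$|a|^2+|b|^2+|c|^2$ over all the products. It follows that the map
$\iota:\C^{2m+4}\to\C^q$ satisfies
$\|v\|\lesssim\|\iota v\|\lesssim\|v\|$.

Let $R_0=\C^q$ with the coordinatewise product. Let $x_1,x_2,y_j^\pm\in R_0$ be
the images under $\iota$ of the standard basis vectors, and put
\[
M_0=\Span(x_1,x_2),\qquad \Y=\{y_j^\pm:0\le j\le m\},\qquad E=\Span\Y .
\]
We use the $Y_j^\pm$ as coordinates on $E$ in the basis $\Y$. No factor
in~\eqref{eq:f} involves both kinds of variables, so $M_0$ is orthogonal to
$E$. Both are orthogonal to the unit $1\in R_0$. Fix a real orthonormal basis
$e_1,\dots,e_q$ of $R_0$ which contains bases of $\C1$, $M_0$ and $E$.

Let $H=\Z_{10}\times\Z_{10}\times\Z_3$, written multiplicatively with
generators $\phi,\psi,\zeta$. Let $G=H\times\Z_4\times\Z_2$, with further
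generators $\alpha,\beta$, so that $|G|=2400$. Consider the group algebras
\[
R_1=R_0[H]\ \subseteq\ R=R_0[G].
\]
We call the elements of $G$ \emph{monomials}. The \emph{basis vectors} of $R$
are the $r$ elements $e_k\gamma$ with $\gamma\in G$. We declare them
orthonormal, which identifies $R$ with $\C^r$. For $a\in R$, let $\tau(a)$ be
the sum of the $q$ entries of the coefficient of $1\in G$ in $a$. Then
\begin{equation}\label{eq:pairing}
\tau(e_k\gamma\cdot e_l\gamma')=
\begin{cases}1&\text{if }k=l\text{ and }\gamma\gamma'=1,\\
0&\text{otherwise.}\end{cases}
\end{equation}
Let $\Omega$ be the set of the $r$ algebra homomorphisms $R\to\C$. Each is given
by an entry of $R_0$ and a character of $G$. They form a basis of $R^*$, and
\begin{equation}\label{eq:fourier}
\tau(a)=\frac1{|G|}\sum_{\omega\in\Omega}\omega(a),\qquad
\|a\|^2=\frac1{|G|}\sum_{\omega\in\Omega}|\omega(a)|^2 .
\end{equation}
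In particular, the cubic form $\tau(a^3)$ is in $\D$. Its restriction to
$M_0\oplus E$ is $g$.

For subspaces $A,B$, let $AB$ be the span of the products $ab$. The symbol
$\perp$ refers to the bilinear form $\tau(ab)$, on $R_0$, $R_1$ or $R$ according
to the context. A \emph{coordinate subspace} is one spanned by basis vectors.
This class is closed under sums, intersections, $\perp$, and multiplication by
monomials. Note that a basis vector lying in a sum of coordinate subspaces lies
in one of them. This is what will turn the identities below into polynomial
estimates.

\subsection{Three subspaces of \texorpdfstring{$R_1$}{R1}}

For $i\in\Z_{10}$ define $F_i\subseteq R_0$ by
\[
F_0=M_0\oplus E,\qquad F_1=R_0,\qquad F_3=\C1,\qquad F_i=0\text{ otherwise.}
\]
We introduce the following coordinate subspaces of $R_1$, where $i$ and $j$
range over $\Z_{10}$:
\begin{align*}
A&=\Span\{\psi^j\}\oplus\Span\{\phi^i\zeta\},\\
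B&=\bigoplus_{i,j}\big(F_i^\perp\oplus F_j^\perp\zeta^{-1}\oplus
R_0\zeta^{-2}\big)\phi^{-i}\psi^{-j},\\
C&=M_0\oplus\bigoplus_{(i,j)\ne(0,0)}(F_i\cap F_j)\,\phi^i\psi^j .
\end{align*}
Each of them contains monomials: $1\in A$, $\zeta\in B$, and
$\phi\psi,\phi^3\psi,\phi\psi^3\in C$.

\begin{lemma}\label{lem:abc}
In $R_1$ we have
\[
AC=B^\perp,\qquad CC\subseteq AB=(C\oplus E)^\perp,\qquad
BC=\phi\psi B+\phi^3\psi B+\phi\psi^3B=A^\perp .
\]
\end{lemma}

\begin{proof}
Since $F_1=R_0$, the coefficient space of $C$ is $F_i$ at $\phi^i\psi$ and
$F_j$ at $\phi\psi^j$. Hence
$AC=\bigoplus_{i,j}(F_i\oplus F_j\zeta)\phi^i\psi^j$, which is $B^\perp$.

The coefficient space of $AB$ at $\phi^{-i}\psi^{-j}\zeta^{-k}$ is
$F_i^\perp+F_j^\perp=(F_i\cap F_j)^\perp$ for $k=0$, and $R_0$ for $k=1,2$.
So $AB=(C\oplus E)^\perp$.

Three exponents from $\{0,1,3\}$ sum to $0$ modulo $10$ only if all are $0$.
Therefore $\tau(abc)$, for $a,b\in C$ and $c\in C\oplus E$, depends only on the
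coefficients of the monomial $1$. These lie in $M_0$, $M_0$ and $M_0\oplus E$.
As $g$ has degree one in $(X_1,X_2)$, we get $\tau(abc)=0$. Thus
$CC\subseteq(C\oplus E)^\perp$.

From $AC=B^\perp$ we get $BC\subseteq A^\perp$. The coefficient space of
$\phi\psi B+\phi^3\psi B$ at $\phi^{-i}\psi^{-j}$ is
$F_{i+1}^\perp+F_{i+3}^\perp$. This is $1^\perp$ for $i=0$ and $R_0$ otherwise,
as it is for $A^\perp$. The same argument with $\phi\psi B+\phi\psi^3B$ applies
at $\phi^{-i}\psi^{-j}\zeta^{-1}$, with $j$ in place of $i$. At
$\phi^{-i}\psi^{-j}\zeta^{-2}$, the coefficient space of $\phi\psi B$ is
already $R_0$.
\end{proof}

\subsection{The frame}

Put $d=\alpha\beta$, so that $d^2=\alpha^2$, and define
\[
P=C\oplus A\alpha\oplus B\alpha^3\oplus R_1d\ \subseteq\ R .
\]
Let $\Gamma=G\cap P$ be the set of monomials in $P$, and write $P^2$ for $PP$.
Note that $P\cap R_0=M_0$, and so $P\cap E=0$.

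\begin{theorem}\label{thm:frame}
The following identities hold in $R$:
\begin{enumerate}
\item[(a)] $P^2=\sum_{\gamma\in\Gamma}\gamma P=(P\oplus E)^\perp$;
\item[(b)] $\sum_{\gamma\in\Gamma}\gamma P^2=1^\perp$;
\item[(c)] $\bigcap_{\gamma\in\Gamma}\gamma P=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Multiplying out and using Lemma~\ref{lem:abc}, we find
\[
P^2=(C\oplus E)^\perp\oplus B^\perp\alpha\oplus A^\perp\alpha^3
\oplus R_1\alpha^2\oplus R_1d\oplus R_1\alpha d\oplus R_1\alpha^3d ,
\]
with the complements taken in $R_1$. The only coset of $H$ that does not appear
is $Hd^{-1}$, so this space is $(P\oplus E)^\perp$. The first three summands lie
in $\sum_\gamma\gamma P$ by Lemma~\ref{lem:abc}, because $A$ is spanned by
monomials. The last four are $\gamma R_1d$ for
$\gamma=d,\ \phi\psi,\ \alpha,\ \zeta\alpha^3$.

For the other two parts, observe that each of $A$, $B$ and $C\oplus E$ has a
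zero coefficient space at some monomial of $H$. Consequently,
\begin{equation}\label{eq:orbit}
\text{if $b$ is a basis vector and $Hb\subseteq P\oplus E$, then $b\in R_1d$.}
\end{equation}

(b) By (a), the complement of the left-hand side is the coordinate subspace
$\{b:\Gamma b\subseteq P\oplus E\}$, which contains $1$. Let $b$ be a basis
vector in it. Since $Hd\subseteq\Gamma$, \eqref{eq:orbit} gives $b\in R_1$.
Using the monomials of $A\alpha$, we then get $bA\subseteq A$. In particular
$b\in A$, so $b$ is a multiple of some $\psi^j$ or $\phi^i\zeta$. The condition
$b\zeta\in A$ leaves only $b\in\C1$.

(c) A basis vector in the intersection lies in $R_1d^2=R_1\alpha^2$,
by~\eqref{eq:orbit}. But $\phi\psi P\cap R_1\alpha^2=0$.
\end{proof}

Let $Z$ be spanned by the basis vectors outside $P\oplus E$. We write
$a=a_P+a_E+a_Z$ for the corresponding orthogonal decomposition of $a\in R$, and
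$\Pi a=a_P$. By~\eqref{eq:pairing} and Theorem~\ref{thm:frame}(a), \emph{the form
$\tau(ab)$ identifies each of $P^2$ and $Z$ isometrically with the dual of the
other}. Also, every basis vector of $P^2$ is the product of an element of
$\Gamma$ and a basis vector of $P$.

\section{Structure of Nearby Decompositions}\label{sec:structure}

Let $h$ be any cubic form on $E$ with $\|h\|\lesssim1$. Define a cubic form on
$R$ by
\begin{equation}\label{eq:T0}
T_0(a)=3\tau(a_P^2a_Z)+3\tau(a_Pa_E^2)+h(a_E).
\end{equation}
Then $\|T_0\|\lesssim1$, and polarisation gives
\begin{equation}\label{eq:polar}
T_0(a,b,c)=\tau\big(a\,(b_Pc_Z+b_Zc_P+b_Ec_E)\big)
\qquad\text{for }a\in P\text{ and }b,c\in R.
\end{equation}
Components of tensors on $R$ will be written as linear forms. The goal of this
section is the following structure theorem.

\begin{theorem}\label{thm:structure}
Let $\delta$ be small, and let $T'=\sum_{i=1}^r\ell_i^{\otimes3}$ satisfy
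$\|T'-T_0\|\le\delta$. Then the $\ell_i$ are linearly independent. Moreover,
there are a number $s\in\C^*$, a function $\xi:\Y\to\C^*$, and a permutation
$\sigma$ of $\Y$ preserving each pair $\{y_j^+,y_j^-\}$, such that:
\begin{enumerate}
\item[(a)] $|s|^{-1}\le\|\ell_i\|\le4|s|^{-1}$ for all $i$;
\item[(b)] $\xi(y_j^+)\,\xi(y_j^-)=s$ for all $j$;
\item[(c)] for all $y,y',y''\in\Y$ there are errors $|e|,|e'|\lesssim\delta$
with
\[
h(y,y',y'')+e=\xi(y)\xi(y')\xi(y'')
\big(f(\sigma y,\sigma y',\sigma y'')+e'\big).
\]
\end{enumerate}
\end{theorem}

The point is that the error bounds do not depend on $s$ and $\xi$. We prove two
lemmas on the slices of $T_0$ and one on pencils, and then prove the theorem in
Section~\ref{sec:finish}.

\subsection{Slices that are nearly of rank one}

\begin{lemma}\label{lem:concise}
For every $c\in R$ there are unit vectors $a\in P$ and $b\in R$ with
$\|c\|\lesssim|T_0(a,b,c)|$.
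\end{lemma}

\begin{proof}
We bound the three parts of $c$ using~\eqref{eq:polar}. For $c_Z$, take
$a,b\in P$ such that $ab$ runs through the basis vectors of $P^2$. For $c_P$,
take $a=d$ and $b\in Z$, noting that $dc_P\in P^2$ has norm $\|c_P\|$. For
$c_E$, take $a=x_1$ and $b\in\Y$. By~\eqref{eq:f}, the numbers
$6\tau(x_1y_j^\pm c_E)$ are the coordinates $Y_j^\mp$ of $c_E$. All the vectors
$a,b$ used have norm $\lesssim1$.
\end{proof}

For $\omega\in\Omega$, let $L_\omega\subseteq R^*$ be the line spanned by
$\omega\Pi$. Since $R_1d\subseteq P$, we have
\begin{equation}\label{eq:omeganorm}
300\le\|\omega\Pi\|^2\le2400 .
\end{equation}
These lines are well separated: $\|\omega\Pi-\lambda\omega'\Pi\|\gtrsim1$ for
all $\omega\ne\omega'$ and $\lambda\in\C$. Indeed, if $\omega$ and $\omega'$
differ on $R_1$, evaluate at $\varepsilon d$ for an idempotent
$\varepsilon\in R_1$ with $\omega(\varepsilon)=1$ and $\omega'(\varepsilon)=0$.
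Otherwise, the value at $\phi\psi$ has modulus $|1-\lambda|$, and the value at
$\alpha$ or at $d$ has modulus at least $\sqrt2-|1-\lambda|$.

\begin{lemma}\label{lem:rankone}
Let $\ell\in R^*$ have norm $1$, and suppose that
$\|T_0(\cdot,\cdot,c)-\ell\otimes\ell\|\le\eta$ for some $c\in R$ and some small
$\eta$. Then $\dist(\ell,L_\omega)\lesssim\eta$ for some $\omega\in\Omega$.
\end{lemma}

\begin{proof}
By~\eqref{eq:polar},
\begin{equation}\label{eq:mult}
\ell(a)\ell(b)\approx\tau(ab\,c_Z)\qquad\text{for }a,b\in P .
\end{equation}
The right-hand side depends only on the product $ab$, and it does so linearly.

\textbf{Step 1: $\ell$ is not small on $R_1d$.}
We have $\|c\|\gtrsim1$ because $\|T_0\|\lesssim1$. So Lemma~\ref{lem:concise}
gives $\|\ell|_P\|\gtrsim1$. Let $\mu$ be the norm of $\ell$ on $R_1d$. For
$a\in A$ and $b\in B$ we have $(a\alpha)^2=(ad)^2$ and $(b\alpha^3)^2=(bd)^2$.
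By~\eqref{eq:mult}, the squared norms of $\ell$ on $A\alpha$ and on $B\alpha^3$
are $\lesssim\mu^2+\eta$. Every basis vector of $AB$ is a product
$(\gamma\alpha)(b\alpha^3)$, with $\gamma$ a monomial of $A$ and $b$ a basis
vector of $B$. So $\tau(\,\cdot\,c_Z)$ has norm $\lesssim\mu^2+\eta$ on $AB$.
As $CC\subseteq AB$, the squared norm of $\ell$ on $C$ is also
$\lesssim\mu^2+\eta$. We conclude that $\mu\gtrsim1$.

\textbf{Step 2: the restriction to $P$.}
If $\varepsilon\neq\varepsilon'$ are primitive idempotents of
$R_1\cong\C^{r/8}$, then $\ell(\varepsilon d)\ell(\varepsilon'd)\approx0$. By
Step 1, the largest of the numbers $|\ell(\varepsilon d)|$ is $\gtrsim1$, and so
all the others are $\lesssim\eta$. Hence there are a homomorphism
$\chi:R_1\to\C$ and a scalar $\lambda$, with $1\lesssim|\lambda|\lesssim1$, such
that
\[
\ell(ad)\approx\lambda\chi(a)\qquad\text{for }a\in R_1.
\]
For $a,a'\in A$, \eqref{eq:mult} now gives
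$\ell(a\alpha)\ell(a'\alpha)\approx\lambda^2\chi(a)\chi(a')$. Let $a'$ be a
monomial of $A$, so that $|\chi(a')|=1$. Taking first $a=a'$ and then $a$
arbitrary, we find a sign $\sigma_A$ such that
$\ell(a\alpha)\approx\sigma_A\lambda\chi(a)$ on $A$. Likewise,
$\ell(b\alpha^3)\approx\sigma_B\lambda\chi(b)$ on $B$ for a sign $\sigma_B$.

It follows that $\tau(\,\cdot\,c_Z)\approx\sigma_A\sigma_B\lambda^2\chi$ on
$AB\supseteq CC$. The same argument with a monomial of $C$ gives
$\ell\approx\theta\lambda\chi$ on $C$, where $\theta^2=\sigma_A\sigma_B$. Extend
$\chi$ to $\omega\in\Omega$ by $\omega(\alpha)=\sigma_A/\theta$ and
$\omega(\beta)=\sigma_A$. Then $\omega(\alpha^3)=\sigma_B/\theta$ and
$\omega(d)=1/\theta$. Thus $\ell\approx\theta\lambda\omega$ on all of $P$. In
particular, $|\ell(\gamma)|\gtrsim1$ for every $\gamma\in\Gamma$.

\textbf{Step 3: the restrictions to $E$ and $Z$.}
For $y\in E$ we have $\ell(d)\ell(y)\approx\tau(dyc_E)=0$, so
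$\ell|_E\approx0$. Next, let $p\in P^2$ be such that $\ell(z)=\tau(pz)$ on $Z$.
For $\gamma\in\Gamma$ and $z\in Z$, \eqref{eq:polar} gives
$\ell(\gamma)\tau(pz)\approx\tau(\gamma c_Pz)$. Hence
$\ell(\gamma)p\approx\gamma c_P$. So $p$ is at distance $\lesssim\eta$ from each
of the coordinate subspaces $\gamma P$. By Theorem~\ref{thm:frame}(c), every
basis vector is missing from one of them. Therefore $p\approx0$, that is,
$\ell|_Z\approx0$.
\end{proof}

\subsection{Perturbation of a pencil}

We write matrices on $E$ in the basis $y_0^+,y_0^-,\dots,y_m^+,y_m^-$, with one
$2\times2$ block for each $j$. Put
\[
J=\bigoplus_{j=0}^m\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
D=\bigoplus_{j=0}^m\begin{pmatrix}j&0\\0&j\end{pmatrix}.
\]
By~\eqref{eq:f}, the bilinear forms $6\tau(x_1yy')$ and $6\tau(x_2yy')$ on $E$
have matrices $J$ and $JD$. The next lemma is standard perturbation theory.

\begin{lemma}\label{lem:pencil}
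Let $Q_1\approx J$ and $Q_2\approx JD$ be symmetric, with a small error
parameter. There is $W\approx I$ such that $W^TQ_1W=J$ and $W^TQ_2W$ is block
diagonal.
\end{lemma}

\begin{proof}
Let $N=Q_1^{-1}Q_2\approx D$. The spectral projection
\[
\Pi_j=\frac1{2\pi i}\oint_{|z-j|=1/2}(z-N)^{-1}\,\mathrm dz
\]
satisfies $\Pi_j\approx\Pi_j^0$, where $\Pi_j^0$ is the projection onto the
$j$-th block. From $Q_1N=N^TQ_1$ we get $Q_1\Pi_j=\Pi_j^TQ_1$. Hence
$\Pi_k^TQ_1\Pi_j=\Pi_k^TQ_2\Pi_j=0$ for $k\ne j$. Congruence by
$\sum_j\Pi_j\Pi_j^0\approx I$ therefore makes both matrices block diagonal.

Assume this has been done, and define $W=(JQ_1)^{-1/2}$ by the binomial series.
It is block diagonal, $W\approx I$, and $W^TJ=JW$. So
$W^TQ_1W=JW(JQ_1)W=J$.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:structure}}
\label{sec:finish}

The error parameter is now $\delta$.

\textbf{Step 1: every component is near some $L_\omega$.}
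By Lemma~\ref{lem:concise}, $\|c\|\lesssim\|T'(\cdot,\cdot,c)\|$ for all $c$. So
the $\ell_i$ have no common kernel, and they are linearly independent. Every
$Q\in\Span\{\ell_i\otimes\ell_i\}$ is then equal to $T'(\cdot,\cdot,c)$ for some
$c$ with $\|c\|\lesssim\|Q\|$, and
\begin{equation}\label{eq:nearL}
\|Q-T_0(\cdot,\cdot,c)\|\lesssim\delta\|Q\| .
\end{equation}
By Lemma~\ref{lem:rankone}, each $\ell_i/\|\ell_i\|$ is at distance
$\lesssim\delta$ from one of the lines $L_\omega$.

\textbf{Step 2: every line is used exactly once.}
Suppose that two components are near the same line $L_\omega$. After scaling,
they are $\ell$ and $\ell+\epsilon v$, where $\ell,v$ are orthonormal and
$0<\epsilon\lesssim\delta$. For $\theta=\sqrt\delta$,
\[
(\ell+\theta v)^{\otimes2}
=\Big(1-\frac\theta\epsilon\Big)\ell^{\otimes2}
+\frac\theta\epsilon(\ell+\epsilon v)^{\otimes2}
+\theta(\theta-\epsilon)v^{\otimes2}.
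\]
The last term has norm $\lesssim\delta$, so the sum $Q$ of the first two has
norm $O(1)$. By~\eqref{eq:nearL} and Lemma~\ref{lem:rankone}, $\ell+\theta v$ is
at distance $\lesssim\delta$ from one of the lines. But its distance to
$L_\omega$ is between $\theta/2$ and $2\theta$, and its distance to every other
line is $\gtrsim1$. This is impossible for small $\delta$. As there are $r$
components and $r$ lines, we can index the components by $\Omega$ and write
\[
\ell_\omega=\lambda_\omega\tilde\ell_\omega,\qquad
\tilde\ell_\omega\approx\omega\Pi .
\]

\textbf{Step 3: the weights are nearly equal.}
Define $k\in R$ and an invertible linear map $V:R\to R$ by
$\omega(k)=|G|\lambda_\omega^3$ and $\omega(Va)=\tilde\ell_\omega(a)$ for all
$\omega$. By~\eqref{eq:fourier},
\[
V\approx\Pi,\qquad T'(a,b,c)=\tau(k\cdot Va\cdot Vb\cdot Vc).
\]
We have $\|k\|\gtrsim1$ because $\|T'\|\gtrsim1$. As $T_0$ vanishes on $P$, it
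follows that $|\tau(kabc)|\lesssim\delta\|k\|$ for $a,b,c\in P$ of norm
$\lesssim1$. By Theorem~\ref{thm:frame}(a) and (b), every basis vector of
$1^\perp$ is such a product $abc$. Hence $k=s^{-3}(1+k')$ for some $s\in\C^*$
and $k'\approx0$. Multiply each $\tilde\ell_\omega$ by the cube root of
$1+\omega(k')$ that is close to $1$, and redefine $V$ accordingly. We obtain
the exact identity
\begin{equation}\label{eq:exact}
T'(a,b,c)=s^{-3}\,\tau(Va\cdot Vb\cdot Vc),\qquad V\approx\Pi .
\end{equation}
Now $\|\ell_\omega\|=2400^{-1/3}|s|^{-1}\|\omega V\|$,
and~\eqref{eq:omeganorm} gives (a).

\textbf{Step 4: isolating $E$.}
Write the basis vectors of $P^2$ as $\gamma_\nu p_\nu$, with
$\gamma_\nu\in\Gamma$ and $p_\nu$ a basis vector of $P$. Consider three linear
maps $R\to P\oplus\C^{\dim Z}$:
\begin{align*}
\Phi_0(a)&=\big(\Pi a,\ (\tau(\gamma_\nu p_\nu a))_\nu\big),\\
\Phi_1(a)&=\big(\Pi Va,\ (T'(\gamma_\nu,p_\nu,a))_\nu\big),\\
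\Phi_2(a)&=\big(\Pi a,\ (\tau(V\gamma_\nu\cdot Vp_\nu\cdot a))_\nu\big).
\end{align*}
The map $\Phi_0$ has kernel $E$ and is a bijective isometry on $P\oplus Z$.
Since $T_0(\gamma_\nu,p_\nu,a)=\tau(\gamma_\nu p_\nu a)$ and $V\approx\Pi$, we
have $\Phi_1\approx\Phi_0\approx\Phi_2$. For $i=1,2$, the kernel of $\Phi_i$ is
therefore the image of an injective linear map $I_i:E\to R$ with
$I_iy\approx y$.

By~\eqref{eq:exact}, $\Phi_1(a)=0$ if and only if $\Phi_2(Va)=0$. So $V$ maps
$\ker\Phi_1$ exactly onto $\ker\Phi_2$, and
\begin{equation}\label{eq:intertwine}
VI_1=I_2W\qquad\text{for some }W\in\mathrm{GL}(E).
\end{equation}

\textbf{Step 5: $W$ is a scaling, up to swaps.}
For $i=1,2$ define symmetric bilinear forms on $E$ by
\[
Q_i'(y,y')=6T'(x_i,I_1y,I_1y'),\qquad
Q_i''(y,y')=6\tau(Vx_i\cdot I_2y\cdot I_2y').
\]
Since $x_i\in P$, we have $Q_1'\approx Q_1''\approx J$ and
$Q_2'\approx Q_2''\approx JD$. By Lemma~\ref{lem:pencil}, we can compose $I_1$
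and $I_2$ with maps $\approx I$, and change $W$ accordingly, so that
$Q_1'=Q_1''=J$ and $Q_2',Q_2''$ are block diagonal.

By~\eqref{eq:exact} and~\eqref{eq:intertwine}, $Q_i'=s^{-3}W^TQ_i''W$. Hence
\[
W^TJW=s^3J,\qquad W(JQ_2')=(JQ_2'')W .
\]
The $j$-th blocks of $JQ_2'$ and $JQ_2''$ have their eigenvalues within $1/4$ of
$j$. The second identity therefore forces $W$ to be block diagonal. By the
first, each block of $W$ permutes the two isotropic lines $\C y_j^+$ and
$\C y_j^-$. So there are $\sigma$ and $\xi$ as in the statement with
\[
Wy=s\,\xi(y)\,\sigma y\qquad\text{for }y\in\Y,
\]
and $W^TJW=s^3J$ becomes (b). Finally, \eqref{eq:exact}
and~\eqref{eq:intertwine} give
\[
T'(I_1y,I_1y',I_1y'')=\xi(y)\xi(y')\xi(y'')\,
\tau(I_2\sigma y\cdot I_2\sigma y'\cdot I_2\sigma y'').
\]
The left-hand side is $\approx h(y,y',y'')$, and the last factor is
$\approx f(\sigma y,\sigma y',\sigma y'')$. This proves (c). \qed

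\section{A Ball of Ill-Conditioned Tensors}\label{sec:ball}

Let $0<t\le1/2$, and let $T_0$ be given by~\eqref{eq:T0} with
\begin{equation}\label{eq:h}
h=t^3(Y_0^+)^3+\sum_{j=0}^{m-1}(Y_j^+)^2Y_{j+1}^++(Y_m^+)^2Y_0^- .
\end{equation}
The constants in Theorem~\ref{thm:structure} do not depend on $t$. Fix an
absolute constant $c_0$ such that the theorem applies to $\delta=r^{-c_0}t^3$,
with $|e|,|e'|\le t^3/100$. Let $\mathcal B$ be the open ball of radius $\delta$
around $T_0$. We first show that $\mathcal B$ meets $\D$, and then determine
what its valid inputs look like.

\subsection{A diagonalisable tensor near the centre}

\begin{lemma}\label{lem:exists}
If $r$ is larger than an absolute constant, there is $T_1\in\D$ with
$\|T_1-T_0\|\le\delta/2$.
\end{lemma}

\begin{proof}
Put $\Theta=t^{-2^m}$ and
\[
s=t\Theta^{-2},\qquad \xi_j^+=t^{(-2)^j},\qquad \xi_j^-=s/\xi_j^+ .
\]
Since $m$ is odd, $\xi_m^+=\Theta$, and
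$\Theta^{-1/2}\le\xi_j^+\le\Theta^{1/4}$ for $j<m$. Hence
$\xi_j^-\le\Theta^{-3/2}$ for all $j$. Let $V_0$ multiply $P$ by $s^{-1}$, $Z$
by $s^2$, and $y_j^\pm$ by $\xi_j^\pm$. The form $T_1(a)=\tau((V_0a)^3)$ is in
$\D$.

Expand it in $a_P$, $a_E$ and $a_Z$. The terms of types $PPP$ and $PPE$ vanish
by Theorem~\ref{thm:frame}(a). The term of type $PPZ$ is $3\tau(a_P^2a_Z)$. The
term of type $PEE$ involves only the part of $a_P$ in $M_0$.
By~\eqref{eq:f} and $\xi_j^+\xi_j^-=s$, it equals $3\tau(a_Pa_E^2)$. The terms
with a factor from $Z$ and at most one factor from $P$ have norm
$\lesssim s\Theta\le\Theta^{-1}$.

What remains is $f(V_0a_E)$. The monomials appearing in~\eqref{eq:h} get exactly
their coefficients in $h$, since $(\xi_0^+)^3=t^3$,
$(\xi_j^+)^2\xi_{j+1}^+=1$ and $(\xi_m^+)^2\xi_0^-=1$. Every other monomial of
$f$ contains some $Y_j^-$, and contains $Y_m^+$ at most once. It is scaled by at
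most $\Theta^{-3/2}\cdot\Theta\cdot\Theta^{1/4}$. Altogether
$\|T_1-T_0\|\lesssim\Theta^{-1/4}=t^{2^{m-2}}$. Since $t\le1/2$ and $m$ grows
linearly with $r$, this gives the lemma.
\end{proof}

\subsection{Two-sided bounds on the components}

\begin{lemma}\label{lem:twosided}
If $T'=\sum_{i=1}^r\ell_i^{\otimes3}$ lies in $\mathcal B$, then
\[
t^{-2^m}\le\|\ell_i\|\le4\,t^{-2^{m+2}}\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Take $s$, $\xi$ and $\sigma$ from Theorem~\ref{thm:structure}. Put
$L=\log_2(1/t)\ge1$ and $\lambda_j=\log_2|\xi(y_j^+)|$.

Apply part (c) to the triples $(y_0^+,y_0^+,y_0^+)$ and
$(y_j^+,y_j^+,y_{j+1}^+)$. On these triples $h$ takes the values $t^3$ and
$1/3$. On their images under $\sigma$, the form $f$ takes the values $1$ and
$1/3$, whatever $\sigma$ is. Since the errors are at most $t^3/100$,
\[
|\lambda_0+L|\le\tfrac14,\qquad
|\lambda_{j+1}+2\lambda_j|\le\tfrac14\quad(0\le j<m).
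\]
By induction, $|\lambda_j+(-2)^jL|\le(2^{j+1}-1)/4$. In particular,
\begin{equation}\label{eq:lambdam}
|\lambda_m-2^mL|\le2^{m-1}-\tfrac14 .
\end{equation}

We claim that $\sigma$ fixes $y_0^+$. Otherwise, apply (c) to
$(y_m^+,y_m^+,y_0^+)$. Here $h$ vanishes, while $f$ takes the value $1/3$ on the
image. This gives $2\lambda_m+\lambda_0<0$, whereas~\eqref{eq:lambdam} gives
$2\lambda_m+\lambda_0\ge(2^{m+1}-1)L-2^m>0$.

So $\sigma$ also fixes $y_0^-$. For the triple $(y_m^+,y_m^+,y_0^-)$, both values
in (c) are then $1/3$. By (b), $\xi(y_0^-)=s/\xi(y_0^+)$, and we obtain
\[
\big|2\lambda_m+\log_2|s|-\lambda_0\big|\le\tfrac14 .
\]
With~\eqref{eq:lambdam}, this shows that $\log_2(1/|s|)$ is within $2^m$ of
$(2^{m+1}+1)L$. It therefore lies between $2^mL$ and $2^{m+2}L$, and (a)
concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S\in\overline\D\cap\mathcal B$. It is a limit of tensors in
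$\D\cap\mathcal B$, whose components are bounded by Lemma~\ref{lem:twosided}.
Passing to a subsequence, we see that $S$ is a sum of $r$ cubes of linear forms.
These forms are linearly independent by Theorem~\ref{thm:structure}. Hence
$\mathcal B\cap\Sigma=\emptyset$.

Take $t=\rho^{1/4}$, and let $T_1$ be given by Lemma~\ref{lem:exists}. We have
$\|T_1\|\le r^{c_1}$ for an absolute constant $c_1$. Choose $c$ so large that
$\rho\le r^{-c}$ implies $t<\frac12r^{-c_0-c_1}$, and put $T=T_1/\|T_1\|$.

If $\|T'-T\|\le\rho$, then $\|T_1\|\,T'$ is within $r^{c_1}t^4<\delta/2$ of
$T_1$, so it lies in $\mathcal B$. Hence $T'\notin\Sigma$, which is (a). If
moreover $T'\in\D$, Lemma~\ref{lem:twosided} shows that its components have norm
at least
\[
\|T_1\|^{-1/3}\,t^{-2^m}\ \ge\ t^{-(2^m-1)}\ \ge\ (1/\rho)^{2^{m-3}} .
\]
Finally $m\ge r/19200-4$, so $m-3\ge r/20000$ for large $r$. This proves (b).
\end{proof}

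\section{A Doubly Exponential Upper Bound}\label{sec:upper}

We use the following case of effective quantifier elimination over the
reals~\cite[Theorem 14.16]{BPR}. Consider a prenex formula with two free
variables and a bounded number of quantifier blocks. Suppose that it has $k$
variables in all, and that its polynomials have bounded degree and integer
coefficients of bit size at most $k$. Then it is equivalent to a quantifier-free
formula whose polynomials have integer coefficients, with degrees and bit sizes
at most $2^{k^{O(1)}}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $r$. For a real number $\Lambda$, let $\Psi(\rho,\Lambda)$ be the assertion
that (a) and (b) hold for all $T\in\D$ of norm $1$.

For each $\rho>0$, this assertion holds when $\Lambda$ is large enough. Indeed,
the set $\{T\in\overline\D:\|T\|=1,\ \dist(T,\Sigma)\ge\rho\}$ is compact. By
Theorem~\ref{thm:cnt} it is disjoint from $\Delta$, and so $\kappa$ is bounded
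on it. For (b), choose a finite $\rho$-net inside $\{T\in\D:\|T\|=1\}$. The
values of $\Lambda$ satisfying $\Psi(\rho,\Lambda)$ thus form a half-line. Its
endpoint $\Lambda(\rho)$ is finite, positive and nonincreasing in $\rho$.

We can express $\Psi$ by a formula of the above kind with $k=r^{O(1)}$. To do
so, represent a tensor of $\D$ by the real and imaginary parts of matrices
$U,W$ with $UW=I$, so that $\kappa=\|U\|_F^2+\|W\|_F^2$. Express $S\in\Sigma$ by
saying that $S$ is singular and that every ball around $S$ meets $\D$.
Eliminating the quantifiers gives polynomials in $\Z[\rho,\Lambda]$ with degrees
and bit sizes at most $N=2^{r^{O(1)}}$.

Substitute $\rho=2^{-j}$, where $j\ge1$ is an integer, and clear denominators.
The truth value of the formula changes at $\Lambda(2^{-j})$. So this number is a
root of a nonzero integer polynomial with coefficients of bit size $O(jN)$.
Cauchy's bound gives $\Lambda(2^{-j})\le2^{O(jN)}$. Taking
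$j=\lceil\log_2(1/\rho)\rceil$, we get $\Lambda(\rho)\le(1/\rho)^{O(N)}$ for all
$\rho\le1/2$.
\end{proof}

\end{document}
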